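\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newcommand{\E}{\operatorname{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Cand}{\operatorname{Cand}}
\renewcommand{\S}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{hypothesis}{Sparse Parity Hypothesis}

\begin{document}

\title{Learning Juntas from Arbitrarily Labeled Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a $k$-junta can be learned from a random walk on $\{-1,1\}^n$ when an $\eta$ fraction of the labels is corrupted \emph{after} the walk has been drawn. For every $r\le k$, we give a proper learner with error $(4+4k/(r+1))\eta+\eps$ whose running time is $n^r$ times a polynomial in $n$, $2^{k^2}$, $\eps^{-k}$, and $\log(1/\delta)$. If noisy $r$-sparse parities require time $n^{\Omega(r)}$, this trade-off is optimal up to constants: error $\alpha\eta+\eps$ costs time $n^{\Theta(1+k/\alpha)}$, and an exponent independent of $k$ is possible for noise rates $O(1/k)$ but for no rate $\omega(1/k)$. In contrast, when the labels are a function of the current point, Arpe and Mossel achieve error $2\eta+\eps$ with an exponent independent of $k$. We also show that sparse parities, unlike juntas, withstand every constant noise rate below $1/2$.
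\end{abstract}

\section{Introduction}

\subsection{Motivation}

A learner that watches a system evolve receives dependent examples, since each state is close to the previous one. The \emph{random walk model} \cite{BFH,BMOS} is the simplest description of this situation: the points $x^1,x^2,\ldots$ lie in $\{-1,1\}^n$, and each step flips one random coordinate. The dependence is a computational resource. All known algorithms for learning \emph{$k$-juntas}, the functions of at most $k$ unknown variables, need time $n^{\Omega(k)}$ on independent uniform examples. On a walk, the learner can simply note which flips change the label.

Arpe and Mossel \cite{AM} showed that this advantage survives agnostic noise. If the walk is labeled by any function $f$, their algorithm finds a $k$-junta that is almost as close to $f$ as possible, and the exponent of $n$ in its running time does not depend on $k$. In particular, if $f$ is at distance $\eta$ from a target junta $g$, then their hypothesis is within $2\eta+\eps$ of $g$.

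One assumption on the labels remains in this theorem: the label is determined by the current point, and so does not depend on how the walk got there. A sensor that updates its reading only occasionally violates this assumption, as does an annotator who tends to repeat the previous answer. We therefore ask:
\begin{quote}
\emph{How much of the advantage of a random walk is left if the labels may depend on the path?}
\end{quote}
For independent examples the distinction hardly matters. Blanc and Valiant \cite{BV} proved that an adversary who sees the sample is no stronger than one who corrupts the distribution in advance, up to a polynomial change in the sample size. On a walk it does not matter statistically either. By uniform convergence, the junta that disagrees with the fewest labels has error at most $2\eta+\eps$, however the $\eta$ fraction of wrong labels is chosen. But finding that junta by exhaustive search takes time $n^k$. The question is thus one of running time.

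\subsection{Our Results and Techniques}

We determine the trade-off between time and error up to constant factors. Write $\Delta(h,g)$ for the distance between two functions, and $\Delta(g,\S)$ for the fraction of labels in a sample $\S$ that disagree with $g$.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $0\le r\le k$ and $\eps,\delta>0$, requests a random walk of length $n\log(n/\delta)\cdot\poly(2^k,1/\eps)$ and has the following property with probability at least $1-\delta$ over the walk. For \emph{every} labeling $\S$ of the walk, it returns a $k$-junta $h$ such that every $k$-junta $g$ satisfies
\[
\Delta(h,\S)\le\Big(3+\frac{4k}{r+1}\Big)\Delta(g,\S)+\eps
\quad\text{and}\quad
\Delta(h,g)\le\Big(4+\frac{4k}{r+1}\Big)\Delta(g,\S)+\eps\;.
\]
Its running time is $n^r\cdot\poly(n,2^{k^2},\eps^{-k},\log(1/\delta))$.
\end{theorem}

Call a learner \emph{$\alpha$-robust} if it guarantees $\Delta(h,g)\le\alpha\Delta(g,\S)+\eps$. Formal definitions are in Section~\ref{sec:model}. The next theorem shows that the ratio $k/r$ cannot be improved without solving a problem on \emph{independent} examples that is believed to be hard.

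\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ such that the following holds. Fix $1\le r\le k/C$, and let $\A$ be a possibly improper learner for $k$-juntas with running time $T(n)$. Suppose that
\begin{enumerate}[(a)]
\item $\A$ is $\alpha$-robust with $\alpha\le k/(Cr)$, where $T(n)$ refers to $\eps=2^{-k-3}$ and $\delta=1/10$; or
\item $\A$ weakly learns at noise rate $Cr^2/k$.
\end{enumerate}
Then $r$-sparse parities on $N$ variables with random noise of rate $r/k$ can be learned from independent uniform examples in time $O((N+T(n))^C)$, for some $n\le k(N+1)$.
\end{theorem}

\begin{corollary}\label{cor:tight}
Assume that noisy $r$-sparse parities require time $N^{\Omega(r)}$, and suppress factors that do not depend on $n$.
\begin{enumerate}[(a)]
\item For $\alpha\ge8$, time $n^{O(1+k/\alpha)}$ suffices for $\alpha$-robust learning of $k$-juntas. Time $n^{\Omega(k/\alpha)}$ is necessary once $k/\alpha$ exceeds an absolute constant.
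\item For every $K\ge1$ and all large $k$, error $1/10$ is achievable at noise rate $K/k$ in time $n^{O(K)}$. If $k\eta(k)\to\infty$, then even weak learning at noise rate $\eta(k)$ is impossible with an exponent independent of $k$.
\end{enumerate}
\end{corollary}

Only the lower bounds use the assumption. For any constant ratio $\alpha$, the exponent is $\Theta(k)$, just as for independent examples. So the equivalence of \cite{BV} fails computationally on random walks. The labels that cause this are mild: they never depend on the future, and in part~(a) of Theorem~\ref{thm:hard} they are generated with $r+1$ bits of memory.

Parities behave differently. Let $\hat y(S)$ be the average of $y^t\chi_S(x^t)$ along a walk with labels $y^t$.

\begin{theorem}\label{thm:sieve}
There is an algorithm that, given $k$ and $\theta,\delta\in(0,1)$, requests a random walk of length $n\log(n/\delta)\cdot\poly(2^k,1/\theta)$ and has the following property with probability at least $1-\delta$ over the walk. For every labeling, it lists exactly the sets $S$ with $|S|\le k$ and $|\hat y(S)|\ge\theta$. Its running time is $n^{O(1/\theta^2)}\cdot\poly(2^{k^2},\theta^{-k},\log(1/\delta))$.
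\end{theorem}

The factor $k$ has a simple origin. Some relevant variable flips about every $n/k$ steps, so the adversary can conceal one flip by freezing the label for about $n/k$ steps. Our main technical lemma (Lemma~\ref{lem:influence}) shows that there is no cheaper way: the variables that escape a certain pairwise test have \emph{total} influence $O(k\eta)$. Only $O(k\eta/r)$ of the Fourier weight can then lie on sets with more than $r$ such variables, and the other sets can be enumerated.

For the lower bound, we use some of the junta's variables as a clock and update the label only when the clock ticks. At each tick we plant an independent noisy parity example in the walk. The difficulty is that the walk must keep its exact distribution, although it has had no time to mix between ticks. We plant a bit only where it is linearly independent of everything planted before, and we design juntas for which this almost always holds.

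\subsection{Related Work}

Bshouty, Mossel, O'Donnell, and Servedio \cite{BMOS} implemented the Bounded Sieve of \cite{BF} on random walks, and \cite{AM} builds on it. Jackson and Wimmer \cite{JW} extended agnostic junta learning to more general walks. Cornacchia, Mikulincer, and Mossel \cite{CMM} learn noiseless juntas from walks by stochastic gradient descent. In these works, the labels depend on the current point and at most on independent noise. Gaitonde, Moitra, and Mossel \cite{GMM} use dynamics to avoid the noisy parity barrier for Markov random fields. On the negative side, Roch \cite{Roch} proved a statistical query lower bound for correlated pairs of examples.

For independent examples, corruption of the labels after the sample is drawn is the \emph{nasty classification noise} of Bshouty, Eiron, and Kushilevitz \cite{BEK}. Noisy sparse parities are the standard obstacle to learning juntas from such examples \cite{FGKP}. The known algorithms for them, such as Valiant's \cite{Val}, take time $N^{\Omega(r)}$ at constant noise. We know of no earlier algorithm for arbitrarily labeled walks with exponent $o(k)$, and of no earlier lower bound for this setting.

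Several ingredients are borrowed. Pair statistics at a fixed lag and the description of the walk by random updates come from \cite{BMOS}. The final majority vote comes from \cite{AM}. Growing a set of relevant variables from pairs of points that agree on the set but differ in label is a classical idea for membership queries \cite{BHL}.

Two questions remain open. For \emph{weak} learning with exponent $\Theta(r)$, we locate the critical noise rate only between $\Omega(r/k)$ and $O(r^2/k)$. We also do not know whether the exponent in Theorem~\ref{thm:sieve} is optimal.

\subsection{Organization of This Paper}

Sections~\ref{sec:prelim} and~\ref{sec:model} fix the notation and the model. Section~\ref{sec:conc} isolates the only property of the walk that our algorithms need. Theorems~\ref{thm:main}, \ref{thm:hard}, and~\ref{thm:sieve} are proved in Sections~\ref{sec:juntas}, \ref{sec:hard}, and~\ref{sec:parities}. The Appendix contains the proof of the concentration bound and two estimates for the reduction.

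\section{Preliminaries}\label{sec:prelim}

Let $[n]=\{1,\ldots,n\}$ and $k\ge1$. Functions on $\{-1,1\}^n$ carry the inner product $\langle f,g\rangle=\E_x[f(x)g(x)]$ with $x$ uniform. We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\langle f,\chi_S\rangle$. For Boolean $f$ and $g$, let $\Delta(f,g)=\Pr_x[f(x)\ne g(x)]$. A \emph{$J$-junta} is a Boolean function that depends only on the coordinates in $J$. The influence $\Inf_i(g)$ is the probability that flipping $x_i$ changes $g(x)$. It equals $\sum_{S\ni i}\hat g(S)^2$.

We use the algorithm of Kushilevitz and Mansour \cite{KM}. Given query access to a Boolean function $h$, it runs in time $\poly(n,1/\theta,\log(1/\delta))$ and, with probability at least $1-\delta$, returns a list containing all $S$ with $|\hat h(S)|\ge\theta$. We also need an approximate form of Bessel's inequality.

\begin{lemma}\label{lem:bessel}
Let $F,\phi_1,\ldots,\phi_M$ be random variables with values in $[-1,1]$, and let $\tau>0$. If $|\E[\phi_i\phi_j]|\le\tau^2/2$ for all $i\neq j$ and $|\E[F\phi_i]|\ge\tau$ for all $i$, then $M\le2/\tau^2$.
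\end{lemma}
\begin{proof}
Let $\sigma_i$ be the sign of $\E[F\phi_i]$. By Cauchy--Schwarz, $M^2\tau^2\le\E[(\sum_i\sigma_i\phi_i)^2]\le M+M^2\tau^2/2$.
\end{proof}

\section{The Learning Model}\label{sec:model}

\subsection{Labels That Depend on the Path}

In a \emph{random walk} $x^1,\ldots,x^m$, the point $x^1$ is uniform, and each later point arises from its predecessor by flipping a uniformly random coordinate. A \emph{labeler} is a possibly randomized map that takes the whole walk to labels $y^1,\ldots,y^m\in\{-1,1\}$. A learner chooses $m$, receives $\S=(x^t,y^t)_{t\in[m]}$, and outputs a circuit $h$. Its running time is at least $m$ and at least the size of $h$.

We write $\E_t$ and $\Pr_t$ for averages over a uniform $t\in[m]$, and read time indices modulo $m$. Thus $\Delta(g,\S)=\Pr_t[g(x^t)\ne y^t]$ and $\hat y(S)=\E_t[y^t\chi_S(x^t)]$.

A learner is \emph{$\alpha$-robust} if, given $\eps,\delta>0$, for every $k$-junta $g$ and every labeler,
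\[
\Pr\big[\Delta(h,g)>\alpha\Delta(g,\S)+\eps\big]\le\delta\;.
\]
It \emph{weakly learns at noise rate $\eta$} if there is a $\gamma>0$, independent of $n$, such that for every $k$-junta $g$ and every labeler,
\[
\Pr\big[\Delta(g,\S)\le\eta\ \text{ and }\ \Delta(h,g)>1/2-\gamma\big]\le1/10\;.
\]

\subsection{Sparse Noisy Parities}

In the \emph{$r$-sparse parity problem with noise rate $\nu$}, a set $S\subseteq[N]$ of size $r$ is hidden. An algorithm receives independent examples $(v,\xi\chi_S(v))$, where $v\in\{-1,1\}^N$ is uniform and $\xi$ is an independent sign with $\Pr[\xi=-1]=\nu$. It must find $S$ with probability at least $2/3$. The assumption in Corollary~\ref{cor:tight} is the following.

\begin{hypothesis}
There is a $c>0$ such that, for all sufficiently large $r$ and every fixed $\nu\in(0,1/2)$, this problem cannot be solved in time $O(N^{cr})$.
\end{hypothesis}

\section{A Concentration Bound for Pairs of Points}\label{sec:conc}

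For a \emph{lag} $L\in\{0,\ldots,n\}$, put $\rho_L=e^{-2L/n}$ and $p_L=(1-\rho_L)/2$. Let $\mu_L$ be the law of $(x,x')$, where $x$ is uniform and $x'$ is obtained by flipping each coordinate independently with probability $p_L$. A real function $\phi(x,x')$ is \emph{local} if it depends only on the restrictions of $x$ and $x'$ to one set of at most $2k$ coordinates. A walk is \emph{$\beta$-regular at lag $L$} if every local $\phi$ satisfies
\[
\big|\E_t[\phi(x^t,x^{t+L})]-\E_{\mu_L}[\phi]\big|\le\beta\|\phi\|_\infty\;.
\]
It is \emph{$\beta$-regular} if this holds for all $L\in\{0,\ldots,n\}$. Regularity does not involve the labels.

\begin{lemma}\label{lem:regular}
Let $\beta,\delta\in(0,1)$, $\gamma=\beta/(3\cdot4^k)$, $n_0=8k^2/\gamma$, and
\[
m\ge288\,n\gamma^{-2}\ln\big(2(n+1)(4n)^{2k}/\delta\big)\;.
\]
With probability at least $1-\delta$, a random walk of length $m$ is $\beta$-regular if $n\ge n_0$, and $\beta$-regular at lag $0$ if $n<n_0$.
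\end{lemma}

The proof is in Appendix~\ref{app:regular}. Once a lag is fixed, let $d_i(t)\in\{0,1\}$ indicate that $x^t_i\ne x^{t+L}_i$, and put
\[
\phi_B(t)=\prod_{i\in B}(d_i(t)-p_L)\;.
\]
These products are bounded by $1$ and are orthogonal under $\mu_L$. The same is true of the characters $\chi_B$. Lemma~\ref{lem:bessel} therefore gives:

\begin{corollary}\label{cor:few}
Suppose that the walk is $(\tau^2/2)$-regular. Fix a lag and a function $F:[m]\to[-1,1]$. At most $2/\tau^2$ sets $B$ with $|B|\le k$ satisfy $|\E_t[F\phi_B]|\ge\tau$. For every labeling, at most $2/\tau^2$ sets $S$ with $|S|\le k$ satisfy $|\hat y(S)|\ge\tau$.
\end{corollary}

\section{Learning Juntas}\label{sec:juntas}

We may assume that $\eps<1$. Throughout this section,
\[
\tau=\frac{\eps}{12\cdot2^k}\;,\qquad\beta=\frac{\tau^2}2\;,\qquad L=\Big\lfloor\frac n{2k}\Big\rfloor\;,\qquad p=p_L\;.
\]
In the two lemmas below, $n\ge n_0$ and the walk is $\beta$-regular. Put $\lambda=L/n$. Since $n\ge10k$, we have $k\lambda\in[0.4,0.5]$. Moreover, $\lambda e^{-\lambda}\le p\le\lambda$ and $1-p\ge e^{-\lambda}$. Hence
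\begin{equation}\label{eq:p}
kp\le\frac12\qquad\text{and}\qquad p(1-p)^{k-1}\ge\lambda e^{-k\lambda}\ge\frac1{4k}\;.
\end{equation}

For $Z\subseteq[n]$, let $F_Z(t)$ indicate that $x^t$ and $x^{t+L}$ agree on $Z$ while $y^t\ne y^{t+L}$. The set $\Cand(Z)$ of \emph{candidates} consists of those $i\notin Z$ that pass at least one of two tests:
\begin{enumerate}[(T1)]
\item $\E_t[F_Z(t)(d_i(t)-p)]\ge\tau$;
\item $i\in S$ for some $S$ with $|S|\le k$, $|S\setminus Z|\le r$, and $|\hat y(S)|\ge\tau$.
\end{enumerate}
By Corollary~\ref{cor:few}, $|\Cand(Z)|\le2(k+1)/\tau^2$ for every labeling.

We begin with the main technical lemma. It is important that it bounds the sum of the hidden influences. Bounding each of them separately would lose another factor of $k$.

\begin{lemma}\label{lem:influence}
Let $g$ be a $J$-junta with $|J|\le k$, and let $\eta=\Delta(g,\S)$. Let $Z\subseteq J$ and $U=J\setminus Z$. If no $i\in U$ passes (T1), then
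\[
\sum_{i\in U}\Inf_i(g)\le8k\eta+12k^2\tau\;.
\]
\end{lemma}
\begin{proof}
Consider the following events, which depend on the uniform time $t$.
\begin{itemize}
\item $F$: we have $F_Z(t)=1$.
\item $M$: the points $x^t$ and $x^{t+L}$ differ somewhere in $U$.
\item $W$: at least one of the labels $y^t,y^{t+L}$ disagrees with $g$.
\item $G$: the two points differ in exactly one coordinate of $J$, this coordinate lies in $U$, and $g(x^t)\ne g(x^{t+L})$.
\end{itemize}
Clearly $\Pr[W]\le2\eta$. Since (T1) fails on $U$, the first part of \eqref{eq:p} gives
\[
\Pr[F\cap M]\le\sum_{i\in U}\E_t[F_Zd_i]\le kp\Pr[F]+k\tau\le\tfrac12\Pr[F]+k\tau\;.
\]
Consequently, $\Pr[F\cap M]\le\Pr[F\setminus M]+2k\tau$.

On $F\setminus M$, the two points agree on all of $J$ but have different labels. Thus $F\setminus M\subseteq W\setminus M$. On $G$, the event $M$ holds, the points agree on $Z$, and either the labels differ or one of them is wrong. Thus $G\subseteq(F\cap M)\cup(W\cap M)$. Together,
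\[
\Pr[G]\le\Pr[W\setminus M]+2k\tau+\Pr[W\cap M]\le2\eta+2k\tau\;.
\]
The event $G$ is local and does not involve the labels. By regularity and \eqref{eq:p},
\[
\Pr[G]\ge p(1-p)^{|J|-1}\sum_{i\in U}\Inf_i(g)-\beta\ge\frac1{4k}\sum_{i\in U}\Inf_i(g)-\beta\;.
\]
Comparing the two bounds and using $\beta\le\tau$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:close}
In the setting of Lemma~\ref{lem:influence}, suppose that $U\cap\Cand(Z)=\emptyset$. Then some $Z$-junta $g'$ satisfies
\[
\Delta(g,g')\le\Big(2+\frac{4k}{r+1}\Big)\eta+10\cdot2^k\tau\;.
\]
\end{lemma}
\begin{proof}
Let $Q=\sum\hat g(S)\chi_S$, where the sum runs over the sets $S\subseteq J$ with $1\le|S\cap U|\le r$. Put $w=\langle Q,Q\rangle=\langle g,Q\rangle$. By Cauchy--Schwarz, $\|Q\|_\infty\le\sum_S|\hat Q(S)|\le2^{k/2}$. Since (T2) fails on $U$, each of these sets has $|\hat y(S)|<\tau$. Hence $\E_t[y^tQ(x^t)]\le2^{k/2}\tau$. Using regularity twice,
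\begin{align*}
w&\le\E_t[y^tQ(x^t)]+\E_t[(g(x^t)-y^t)Q(x^t)]+2^{k/2}\beta\\
&\le2^{k/2}(\tau+\beta)+\tfrac12\E_t[(g(x^t)-y^t)^2]+\tfrac12\E_t[Q(x^t)^2]\\
&\le2^{k/2}(\tau+\beta)+2\eta+\tfrac12(w+2^k\beta)\;.
\end{align*}
Therefore $w\le4\eta+5\cdot2^k\tau$.

The sets with $|S\cap U|>r$ carry Fourier weight at most $\sum_{i\in U}\Inf_i(g)/(r+1)$. By Lemma~\ref{lem:influence} and $12k^2\le14\cdot2^k$,
\[
V:=\sum_{S\not\subseteq Z}\hat g(S)^2\le\Big(4+\frac{8k}{r+1}\Big)\eta+19\cdot2^k\tau\;.
\]
Let $\bar g=\sum_{S\subseteq Z}\hat g(S)\chi_S$ be the conditional expectation of $g$ given the coordinates in $Z$. Let $g'=\sgn\bar g$, with $\sgn0=1$. As $|\bar g|\le1$, we get $\Delta(g,g')=(1-\E|\bar g|)/2\le(1-\E[\bar g^2])/2=V/2$.
\end{proof}

The candidates may include decoys planted by the labeler, so the algorithm branches over all of them. For $Z\subseteq[n]$, let $h_Z$ be the $Z$-junta that takes the majority label on each assignment to $Z$. It minimizes $\Delta(\cdot,\S)$ among $Z$-juntas.

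\begin{algorithm}[htb]
\caption{LearnFromAnyLabels}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Input} $k,r,\eps,\delta$
\STATE Request a labeled walk $\S$ of the length given by Lemma~\ref{lem:regular}.
\STATE If $n<n_0$, let $\Z$ consist of all sets of size at most $k$, and go to Step 7.
\STATE Let $\Z=\{\emptyset\}$.
\STATE For $j=0,\ldots,k-1$ and each $Z\in\Z$ of size $j$:
\STATE \quad Add $Z\cup\{i\}$ to $\Z$ for all $i\in\Cand(Z)$. (Abort if $|\Cand(Z)|>2(k+1)/\tau^2$.)
\STATE {\bf Return} $h=h_Z$ for a set $Z\in\Z$ that minimizes $\Delta(h_Z,\S)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that the conclusion of Lemma~\ref{lem:regular} holds, so that Algorithm~\ref{alg:main} does not abort. Fix any labeling and any $J$-junta $g$ with $|J|\le k$, and let $\eta=\Delta(g,\S)$. Let $Z$ be a maximal member of $\Z$ that is contained in $J$.

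If $Z=J$, which is the case when $n<n_0$, put $g'=g$. Otherwise $|Z|<k$, and maximality implies that $J\setminus Z$ contains no candidate for $Z$. We then take $g'$ from Lemma~\ref{lem:close}. In both cases, regularity at lag $0$ gives
\[
\Delta(h,\S)\le\Delta(g',\S)\le\eta+\Delta(g,g')+\beta
\qquad\text{and}\qquad
\Delta(h,g)\le\Delta(h,\S)+\eta+\beta\;.
\]
Both claimed inequalities follow, because $10\cdot2^k\tau+2\beta\le\eps$.

The family $\Z$ has at most $(n_0+1)^k$ members if $n<n_0$, and at most $(k+1)(2(k+1)/\tau^2)^k$ members otherwise. Both bounds are $\poly(2^{k^2},\eps^{-k})$. Computing $\Cand(Z)$ takes at most $n+2^k(n+1)^r$ averages over the walk. This gives the running time.
\end{proof}

\section{Hardness of Improving the Ratio}\label{sec:hard}

\subsection{Planting Independent Examples in a Walk}

Let $S\subseteq[N]$ be the hidden set of an $r$-sparse parity problem with noise rate $\nu$. We use $n=\ell+qN$ variables: a \emph{clock} $z\in\{-1,1\}^\ell$ and a matrix $w$ with $q$ rows and $N$ columns. A \emph{selector} assigns a set $A(z)\subseteq[q]$ of rows to every clock value. Define
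\[
\pi(z,w)_u=\prod_{a\in A(z)}w_{a,u}\quad(u\in[N])\;,\qquad g=\chi_S\circ\pi\;.
\]
Then $g$ is an $(\ell+qr)$-junta. The selector may be random. If so, it is chosen first, and all probabilities include this choice.

We generate the walk from a stationary process $X(s)$, $s\in\mathbb R$. Each clock variable flips at rate $1$. Each entry of $w$ is \emph{refreshed} at the times of a Poisson process of rate $2$. Between consecutive refreshes, in what we call an \emph{epoch}, its value is an independent uniform sign. Thus all $n$ variables flip independently at rate $1$, and the successive states of $X$ from time $0$ on form a random walk. The \emph{schedule} consists of the selector, the path of the clock, and the refresh times.

The \emph{ticks} $t_0\le0<t_1<t_2<\cdots$ are the last flip of the clock before time $0$ and all its later flips. Let $z_j$ be the clock value on $[t_j,t_{j+1})$. The sign $\pi(X(t_j))_u$ is the product of the values of a set $E_{j,u}$ of epochs, one for each row in $A(z_j)$. View $E_{j,u}$ as a vector over $\mathbb F_2$. We say that tick $j$ is \emph{free in column $u$} if $E_{j,u}$ is not in the span of $E_{0,u},\ldots,E_{j-1,u}$. This depends only on the schedule up to time $t_j$.

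Let $v^j_u=\pi(X(t_j))_u$ if $j$ is free in column $u$, and let $v^j_u$ be a new independent uniform sign otherwise. Let $b^j=\xi_j\chi_S(v^j)$, where the $\xi_j$ are independent noise signs of rate $\nu$. For $s\in[t_j,t_{j+1})$, define the label
\[
Y(s)=\begin{cases}b^j&\text{if }A(z_j)\ne\emptyset\;,\\1&\text{otherwise}\;.\end{cases}
\]
The label can change only when $X$ does. Let $\S$ consist of the first $m$ states of $X$ from time $0$ on, together with their labels. The conditional law of the labels given the walk and the selector defines a labeler.

\begin{lemma}\label{lem:plant}
Suppose that $\Pr[Y(s)\ne g(X(s))]\le\kappa$ for all $s\ge0$. The process $(X,Y)$ up to time $5m/n$ can be simulated from noisy parity examples, without knowledge of $S$, in expected time $\poly(m,n)$ plus the time to sample the selector. With probability at least $4/5$, this part of the process contains $\S$, and $\Delta(g,\S)\le50\kappa$.
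\end{lemma}
\begin{proof}
Fix the schedule. In each column, the vectors $E_{j,u}$ of the free ticks are linearly independent, and different columns use different epochs. Hence all the $v^j_u$ are independent uniform signs. So the pairs $(v^j,b^j)$ are independent noisy parity examples, and they are independent of the schedule. Given the schedule and these pairs, the values of the epochs are uniform subject to the equations
\[
\pi(X(t_j))_u=v^j_u\qquad\text{whenever $j$ is free in column $u$}\;.
\]
We can therefore sample in a different order. First draw the schedule on $[t_0,5m/n]$. It has $O(m+n)$ events in expectation, and only their order and the position of time $0$ matter. Then request one example for each tick. Finally, draw a uniform solution of the equations by Gaussian elimination. None of these steps uses $S$.

The number of jumps of $X$ in $[0,5m/n]$ is Poisson with mean $5m$. It is less than $m$ with probability at most $(5e^{-4})^m<1/10$. Let $D$ be the number of these jumps that leave a wrongly labeled state. The process $X$ jumps at rate $n$ regardless of the past of $(X,Y)$, so
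\[
\E[D]=n\int_0^{5m/n}\Pr[Y(s)\ne g(X(s))]\,ds\le5m\kappa\;.
\]
By Markov's inequality, $D\le50m\kappa$ with probability at least $9/10$. If there are at least $m$ jumps, then $m\Delta(g,\S)\le D$.
\end{proof}

To bound $\kappa$, fix $s\ge0$ and let $t_j$ be the last tick before $s$. If $A(z_j)=\emptyset$, the label is correct. Otherwise it is correct unless one of the following happens:
\begin{enumerate}[(i)]
\item $\xi_j=-1$;
\item an entry $w_{a,u}$ with $a\in A(z_j)$ and $u\in S$ flips during $(t_j,s]$;
\item tick $j$ is not free in some column of $S$.
\end{enumerate}
The time $s-t_j$ is exponential with mean $1/\ell$ and is independent of $z_j$. Suppose that, given $A(z_j)\ne\emptyset$, tick $j$ fails to be free in any one fixed column with probability at most $\varphi$. Then we may take
\begin{equation}\label{eq:kappa}
\kappa=\Pr[A(z_j)\ne\emptyset]\cdot\Big(\nu+\frac r\ell\max_z|A(z)|+r\varphi\Big)\;.
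\end{equation}

\subsection{Two Selectors}

The first selector exposes the parity so rarely that the matrix is usually refreshed between exposures. The second exposes a parity at all times, but keeps changing the rows that it uses. The next two lemmas are proved in Appendix~\ref{app:free}.

\begin{lemma}\label{lem:rare}
Let $q=1$. Let $A(z)=\{1\}$ if $z$ is the all-ones vector $\mathbf1$, and $A(z)=\emptyset$ otherwise. Then we may take $\varphi=2/\ell$.
\end{lemma}

\begin{lemma}\label{lem:cycle}
Let $q=8\ell$ and $A(z)=\{a_1(z),a_2(z)\}$, where the values $a_1(z)\in\{1,\ldots,4\ell\}$ and $a_2(z)\in\{4\ell+1,\ldots,8\ell\}$ are all independent and uniform. Then we may take $\varphi=34/\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\nu=r/k$ and $C\ge10^5$. We generate $\S$ by Lemma~\ref{lem:plant} and run $\A$ on it. In both cases below, $g$ is a $k$-junta and $n\le k(N+1)$.

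In case (a), use the selector of Lemma~\ref{lem:rare} with $\ell=k-r\ge k/2$. By \eqref{eq:kappa}, $\kappa\le2^{-\ell}\cdot4r/\ell\le2^{-\ell}\cdot8r/k$. So with probability at least $4/5-1/10$,
\[
\Delta(h,g)\le\frac k{Cr}\cdot\frac{400r}k\,2^{-\ell}+2^{-k-3}\le\frac{2^{-\ell}}4\;.
\]
The restriction $h(\mathbf1,\cdot)$ then has correlation at least $1/2$ with $\chi_S$.

In case (b), use the selector of Lemma~\ref{lem:cycle} with $\ell=\lfloor k/(9r)\rfloor\ge k/(18r)$. Then $\ell+qr\le k$. By \eqref{eq:kappa}, $\kappa\le37r/\ell\le666r^2/k$, so $50\kappa\le Cr^2/k$. With probability at least $4/5-1/10$, we thus have $\langle h,g\rangle\ge2\gamma$. By averaging, some restriction $h(z,\cdot)$ has correlation at least $2\gamma$ with the parity of the entries in $A(z)\times S$.

In either case, run the Kushilevitz--Mansour algorithm on all $2^\ell$ restrictions $h(z,\cdot)$. For each set of entries that it finds, record the set of columns involved. The resulting list contains $S$. We identify $S$ by testing the list on fresh examples, since $\chi_S$ has correlation $1-2\nu$ with their labels and every other parity has correlation $0$.

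We can cut off the simulation at a constant multiple of its expected time, and make the last two steps reliable, at a total cost of $1/30$ in probability. The success probability is then at least $2/3$. The running time is a polynomial of fixed degree in $N$ and $T(n)$, with coefficients depending on $k$ and $\gamma$. Enlarging $C$ if necessary completes the proof.
\end{proof}

Note that $Y(s)$ depends only on the process up to time $s$. With the first selector, the labeler needs to store only the current label and, for each $u\in S$, whether $w_{1,u}$ has been refreshed since the clock last entered $\mathbf1$. It can sample the refreshes that cause no flip by itself.

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For (a), apply Theorem~\ref{thm:main} with $r=\lfloor8k/\alpha\rfloor$, and Theorem~\ref{thm:hard}(a) with $r=\lfloor k/(C\alpha)\rfloor$. For the first half of (b), apply Theorem~\ref{thm:main} with $r=\lceil100K\rceil\le k$ and $\eps=1/50$. For the second half, note that every fixed $r$ satisfies $Cr^2/k\le\eta(k)$ for large $k$. Theorem~\ref{thm:hard}(b) would then solve an $r$-sparse parity problem with an exponent independent of $r$.
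\end{proof}

\section{Learning Parities}\label{sec:parities}

A parity cannot serve as its own clock, because all of its variables are equally influential. This allows us to choose the lag according to the number of variables that are still missing.

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
Put
\[
a=8/\theta^2\;,\qquad r=\lceil24a\rceil\;,\qquad\tau=\theta^2/(4\cdot3^k)\;,\qquad\beta=\tau^2/2\;.
\]
If $n<n_0$, exhaustive search is fast enough. Otherwise we may assume by Lemma~\ref{lem:regular} that the walk is $\beta$-regular. For a set $Z$ and a lag $L$, let
\[
H_{Z,L}(t)=y^ty^{t+L}\chi_Z(x^t)\chi_Z(x^{t+L})\;.
\]
Call a set $B$ with $1\le|B|\le\min\{r,k\}$ \emph{suspicious for $Z$} if $|\E_t[H_{Z,L}\phi_B]|\ge\tau$ for at least $\tau n/k$ lags $L\in[n]$. By Corollary~\ref{cor:few} and double counting, at most $2k/\tau^3$ sets are suspicious for $Z$.

Build a family $\Z$ as in Algorithm~\ref{alg:main}. The candidates for $Z$ are now the elements outside $Z$ of the suspicious sets, and we abort if there are more than $2k^2/\tau^3$ of them. For each $Z\in\Z$, test all $S\supseteq Z$ with $|S|\le k$ and $|S\setminus Z|\le r$, and output those with $|\hat y(S)|\ge\theta$. The running time is as claimed.

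Suppose that some $S$ with $|S|\le k$ and $|\hat y(S)|\ge\theta$ is missed. Let $Z$ be a maximal member of $\Z$ inside $S$, and put $U=S\setminus Z$ and $u=|U|$. Then $u>r$, and no subset of $U$ is suspicious for $Z$.

Let $W=\lceil an/u\rceil$, and let $L=|s-s'|$ for independent uniform $s,s'\in[W]$. Then $L<an/u\le n$. Also $\Pr[L=0]=1/W$, and every other value has probability at most $2/W\le k/n$. Put $c_t=y^t\chi_S(x^t)$. By Jensen's inequality,
\begin{equation}\label{eq:energy}
\theta^2\le\E_t\Big[\Big(\frac1W\sum_{s\in[W]}c_{t+s}\Big)^2\Big]=\E_L\E_t[c_tc_{t+L}]\;.
\end{equation}
Since $x_i^tx_i^{t+L}=\rho_L-2(d_i(t)-p_L)$, we can expand
\[
c_tc_{t+L}=H_{Z,L}(t)\sum_{B\subseteq U}\rho_L^{u-|B|}(-2)^{|B|}\phi_B(t)\;.
\]
We bound the contributions to \eqref{eq:energy} according to the size of $B$.

The empty set contributes at most
\[
\E_L[\rho_L^u]\le\frac1W\Big(1+2\sum_{d\ge1}e^{-2ud/n}\Big)\le\frac{1+n/u}W\le\frac2a=\frac{\theta^2}4\;.
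\]

Let $R_L$ be the part of the sum with $|B|>r$. It is local and bounded by $3^k$. By orthogonality, $\E_{\mu_L}[R_L^2]$ is the probability that a binomial variable with parameters $u$ and $1-\rho_L^2$ exceeds $r$. The mean of this variable is at most $4uL/n\le4a$. So the probability is at most $(4ea/r)^r\le2^{-r}\le\theta^4/32$. Regularity gives $\E_t[R_L^2]\le\theta^4/32+9^k\beta=\theta^4/16$. Hence these sets contribute at most $\theta^2/4$.

Finally, let $1\le|B|\le r$. The set $B$ is not suspicious, and $\phi_B$ vanishes at lag $0$. Hence
\[
\E_L\big|\E_t[H_{Z,L}\phi_B]\big|\le\tau+\frac{\tau n}k\cdot\frac kn=2\tau\;.
\]
These sets contribute at most $(3^k-1)\cdot2\tau<\theta^2/2$.

The three contributions add up to less than $\theta^2$, which contradicts \eqref{eq:energy}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

A local function $\phi$ depends on at most $4k$ bits. The absolute values of its Fourier coefficients therefore sum to at most $4^k\|\phi\|_\infty$. So it suffices to obtain accuracy $3\gamma$ for every lag $L$ and every character $\psi(x,x')=\chi_A(x)\chi_B(x')$ with $|A\cup B|\le2k$. There are at most $(n+1)(4n)^{2k}$ such choices.

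Continue the walk for $n$ further steps, and let $\Sigma=\sum_{t=1}^m\psi(x^t,x^{t+L})$, where indices are no longer reduced modulo $m$. Then $\Sigma/m$ differs from the cyclic average by at most $2n/m\le\gamma$. Put $\lambda_B=1-2|B|/n$. For $t\ge s$,
\begin{equation}\label{eq:cond}
\E[\psi(x^t,x^{t+L})\mid x^1,\ldots,x^s]=\lambda_B^L\,\lambda_{A\triangle B}^{t-s}\,\chi_{A\triangle B}(x^s)\;.
\end{equation}
If $A\ne B$, then $\E[\Sigma/m]=0=\E_{\mu_L}[\psi]$. If $A=B$, these two expectations are $\lambda_B^L$ and $\rho_L^{|B|}$. They agree for $L=0$. For $n\ge n_0$, they differ by at most $L(2|B|/n)^2/2\le8k^2/n\le\gamma$.

Now reveal $x^1$, and then the remaining steps in blocks of $n$. This gives a Doob martingale for $\Sigma$ with at most $4m/n$ increments. Consider the increment from time $s$ to time $s+n$.
\begin{itemize}
\item Terms with $t+L\le s$ do not change.
\item The at most $2n$ terms with $s-L<t<s+n$ change by at most $2$ each.
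\item By \eqref{eq:cond}, terms with $t\ge s+n$ do not change if $A=B$. If $A\ne B$, their conditional expectations, before and after, form geometric progressions with ratio in $[-1,1-2/n]$. Each progression has a sum of absolute value at most $n$.
\end{itemize}
The last argument also covers the step that reveals $x^1$. Thus every increment is at most $6n$ in absolute value. Azuma's inequality gives
\[
\Pr\big[|\Sigma-\E\Sigma|>\gamma m\big]\le2\exp\big(-\gamma^2m/(288n)\big)\;,
\]
and a union bound finishes the proof.\qed

\section{Most Ticks Are Free}\label{app:free}

Fix a column and a time $s\ge0$, and let $t_j$ be the last tick before $s$. To bound the probability that $j$ is not free, we may count \emph{all} earlier flips of the stationary clock as ticks, since this only enlarges the span. Number them backwards, so that they occur at times $t_j=s_0>s_1>\cdots$. Let $\zeta_i$ be the clock value just after $s_i$. By reversibility, the gaps $s_i-s_{i+1}$ are independent exponential variables of rate $\ell$, and $\zeta_0,\zeta_1,\ldots$ is a random walk on $\{-1,1\}^\ell$ that is independent of the gaps.

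\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Condition on $\zeta_0=\mathbf1$. Run backwards from $s_0$, the clock starts at a neighbor of $\mathbf1$. Let $\sigma$ be the time it needs to reach $\mathbf1$. If the single entry in our column is refreshed during $(s_0-\sigma,s_0)$, then the tick is free. So it suffices to bound $\E[e^{-2\sigma}]$.

Let $G_d$ be the integral over $t\ge0$ of $e^{-2t}$ times the probability that a clock started at distance $d$ from $\mathbf1$ is at $\mathbf1$ at time $t$. The strong Markov property gives $G_1=\E[e^{-2\sigma}]\,G_0$. Substituting $p=(1-e^{-2t})/2$ gives
\[
G_d=\int_0^{1/2}p^d(1-p)^{\ell-d}\,dp\;.
\]
Hence $G_0\ge1/(2(\ell+1))$ and $G_1\le1/(\ell(\ell+1))$, so that $\E[e^{-2\sigma}]\le2/\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycle}]
Form a bipartite multigraph whose vertices are the epochs in our column. Those in the first $4\ell$ rows are on the left. Edge $i$ joins the two epochs that contain $s_i$ in the rows $a_1(\zeta_i)$ and $a_2(\zeta_i)$. If the tick is not free, then edge $0$ is a sum of other edges over $\mathbb F_2$. It therefore lies on a cycle, possibly of length two.

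Call a sequence of edges $0=i_0,i_1,\ldots,i_L$ \emph{linked} if, for every $t\in[L]$, the edges $i_{t-1}\ne i_t$ share a vertex $V_t$, where the $V_t$ are distinct and $V_t$ is on the left exactly for odd $t$. This requires the conditions
\[
(R_t)\qquad a_1(\zeta_{i_{t-1}})=a_1(\zeta_{i_t})\ \text{ for odd }t\;,\qquad a_2(\zeta_{i_{t-1}})=a_2(\zeta_{i_t})\ \text{ for even }t\;.
\]
It also requires that the entry in the common row is not refreshed between $s_{i_{t-1}}$ and $s_{i_t}$. Two such time intervals that belong to the same row must be disjoint, because the $V_t$ are distinct. Hence, given the clock and the selector, the refresh requirements hold with probability at most $\exp(-2\sum_t|s_{i_t}-s_{i_{t-1}}|)$.

Now let $L\le\ell$ and average over the gaps. A gap that is covered by $c\le\ell$ of the intervals contributes the factor $(1+2c/\ell)^{-1}\le e^{-c/\ell}$. Put $\omega(d)=e^{-|d|/\ell}$, and note that $\sum_{d\ne0}\omega(d)\le2\ell$. We obtain
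\begin{equation}\label{eq:linked}
\Pr[\text{linked}\mid\zeta,a_1,a_2]\le\mathbf1[R_1,\ldots,R_L]\prod_{t=1}^L\omega(i_t-i_{t-1})\;.
\end{equation}
Given $\zeta$, conditions $(R_t)$ that concern edges with pairwise distinct clock values are independent and have probability $1/(4\ell)$ each. Indeed, the odd conditions compare $a_1$ on disjoint pairs, and the even conditions compare $a_2$ on disjoint pairs.

A cycle through edge $0$ gives a linked sequence $i_0,\ldots,i_M$ with $M\ge2$ even, $i_M=i_0$, and no other repeated edge. Let $L\le M$ be the least index with $\zeta_{i_L}\in\{\zeta_{i_0},\ldots,\zeta_{i_{L-1}}\}$. We distinguish three cases, and in each we sum \eqref{eq:linked} over the possible edges.

\emph{Case 1: $L>\ell$.} The sequence $i_0,\ldots,i_\ell$ is linked and has distinct clock values. Such a sequence exists with probability at most $(2\ell)^\ell(4\ell)^{-\ell}\le1/\ell$.

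\emph{Case 2: $L=M\le\ell$.} All $M$ conditions $(R_t)$ are independent, and only $i_1,\ldots,i_{M-1}$ are to be chosen. The probability is at most $\sum_{M\ge2}(2\ell)^{M-1}(4\ell)^{-M}=1/(4\ell)$.

\emph{Case 3: $L<M$ and $L\le\ell$.} The edges $i_0,\ldots,i_L$ are distinct, the first $L$ of them have distinct clock values, and $\zeta_{i_L}=\zeta_{i_t}$ for some $t<L$. We discard the condition $(R_L)$. Let $P_d$ be the probability that the walk $\zeta$ returns to its starting point after $d$ steps. Then $P_d=0$ for odd $d$, and $P_2=1/\ell$. For even $d\ge4$ we have $P_d\le P_4\le3/\ell^2$, since $P_d$ is the average of the $d$th powers of the eigenvalues of the walk. Thus, for fixed $t$ and $i_0,\ldots,i_{L-1}$,
\[
\sum_{i_L\notin\{i_0,\ldots,i_{L-1}\}}P_{|i_L-i_t|}\,\omega(i_L-i_{L-1})\le\frac2\ell+\frac3{\ell^2}\cdot2\ell=\frac8\ell\;.
\]
There are $L$ choices of $t$. Summing over $i_1,\ldots,i_{L-1}$ contributes a factor of at most $(2\ell)^{L-1}(4\ell)^{-(L-1)}$. The probability of this case is therefore at most $\sum_{L\ge1}L\,2^{-(L-1)}\cdot8/\ell=32/\ell$.

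The three bounds add up to less than $34/\ell$.
\end{proof}

\end{document}
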